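\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Approximating the Most Informative Odd Bit: Exact Thresholds for Symmetric Sources and for Binary-Input Channels with Causal State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Courtade--Kumar inequality identifies the most informative bit of one particular source. We ask how well an efficient algorithm can do when the source is given as a table. First, for sources with a sign symmetry and bits that respect it, we prove that the optimal approximation ratio is exactly $\pi\ln 2$, unless $\mathrm{P}=\mathrm{NP}$. If the observation is negated with probability $\alpha<1/2$, the ratio becomes $\pi\ln 2\,(1-H(\alpha))/(1-2\alpha)^2$. This is the coordinate-wise mutual information of a dictatorship divided by its limiting value for majority. Second, we study Shannon's capacity of a channel whose state is known causally at the transmitter, which contains the first problem as its symmetric case. For arbitrary binary-input channels the optimal ratio is exactly $\pi$, and for $k$ inputs it is $(1+o(1))\,k/\ln k$. The lower bounds are NP-hardness results. They come from a single reduction, in which the intended solution is predicted without error from a few outputs, while on unsatisfiable instances no solution does appreciably better than a majority-like rule.
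\end{abstract}

\section{Introduction}

Choosing one bit of a signal so that it says as much as possible about a correlated observation is a basic task in quantization and in the analysis of Boolean functions. The best known instance has $X$ uniform on $\{-1,1\}^n$ and $Y$ obtained by flipping each coordinate independently with probability $\alpha\in[0,1/2)$. Courtade and Kumar~\cite{CK} conjectured that $I(b(X);Y)\le 1-H(\alpha)$ bits for every Boolean function $b$, where $H$ is the binary entropy. Dictatorships attain this value. Several proofs of the conjecture appeared in 2026~\cite{Chen,KT,MB,OpenAI}.

Earlier that year, Javanmard and Woodruff established the following coordinate-wise form, which was known from~\cite{CK} for balanced functions.

\begin{theorem}[Theorem 2 in \cite{JW}]\label{thm:JW}
Every $b:\{-1,1\}^n\to\{-1,1\}$ satisfies $\sum_{i=1}^n I(b(X);Y_i)\le 1-H(\alpha)$ bits.
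\end{theorem}

Put $\rho=1-2\alpha$ and $\lambda=\rho^2$. For majority, the sum in Theorem~\ref{thm:JW} tends to $\lambda/(\pi\ln2)$ as $n\to\infty$. The sum therefore separates dictatorships from majority by the factor
\begin{equation}\label{eq:R}
R(\alpha)=\frac{\pi\ln 2\,(1-H(\alpha))}{\lambda},
\end{equation}
which decreases from $\pi\ln2\approx2.178$ at $\alpha=0$ to $\pi/2$ as $\alpha\to1/2$. It was suggested in~\cite[Section 4.2]{JW} that information inequalities on the cube might lead to inapproximability results. We show that $R(\alpha)$ is an exact computational threshold. The same method settles the approximability of a classical capacity formula for binary inputs, and asymptotically for large input alphabets.

The published complexity results that we know for such information measures are of a different kind. Optimal quantizers can be found efficiently when the variable of interest is binary~\cite{KY}, and the general problem is NP-hard (see~\cite[Remark 3]{BNOP}). Minimizing the conditional entropy with many cells is APX-hard~\cite{CL}, and the information bottleneck is NP-hard to solve exactly~\cite{BV}. None of these results determines an approximation threshold. The closest work concerns a quadratic objective: a positive semidefinite form can be maximized over sign vectors within $\pi/2$~\cite{Nes}, and Bri\"et, Regev and Saket~\cite{BRS} proved that doing better is NP-hard.

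\subsection{Our Contributions}

All distributions are given as tables of rational numbers. An algorithm approximates a quantity $\OPT$ \emph{within $R$} if it returns a number in $[\OPT,R\cdot\OPT]$. A problem has \emph{threshold $R$} if every fixed factor above $R$ is achievable in polynomial time and every fixed factor below $R$ is NP-hard.

\subsubsection{The Most Informative Bit of a Symmetric Source}

A pair $(X,Y)$ on finite alphabets is a \emph{symmetric source} if the alphabets carry given involutions $x\mapsto-x$ and $y\mapsto-y$, the first without fixed points, such that $(-X,-Y)$ has the law of $(X,Y)$. A $\{-1,1\}$-valued function $b$ is an \emph{odd bit} if $b(-x)=-b(x)$. The Courtade--Kumar source is symmetric, and dictatorships are odd. Let $Y^\alpha$ be $Y$ negated independently with probability $\alpha$.

\begin{theorem}[Exact Threshold at Every Noise Level]\label{thm:odd}
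Fix $\alpha\in[0,1/2)$. The problem of computing
\[
\max_{b\ \mathrm{odd}} I(b(X);Y^\alpha)
\]
for a given symmetric source has threshold $R(\alpha)$. In particular, the threshold for $\alpha=0$ is $\pi\ln 2$.
\end{theorem}

One can also keep the objective of Theorem~\ref{thm:JW} and let the bits $Y_i$ be correlated. Here the threshold is smaller, because the large correlations of an optimal bit can be guessed in advance. The lower bound in the next theorem also follows from~\cite{BRS}; the new part is the algorithm.

\begin{theorem}[Coordinate-wise Threshold]\label{thm:coord}
Let $Y_1,\dots,Y_n\in\{-1,1\}$, and let each $(X,Y_i)$ be a symmetric source, with a common involution for $X$ and the usual negation for $Y_i$. Given the laws of these pairs, maximizing $\sum_i I(b(X);Y_i)$ over all balanced bits $b$ has threshold $\pi/2$.
\end{theorem}

In both theorems, a bit achieving any fixed factor above the threshold can be found in randomized polynomial time.

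\subsubsection{Capacity with Causal State Information}

Consider a memoryless channel $W(y|a,s)$ with $k$ inputs $a$ and an i.i.d.\ state $s\in\cS$ of law $\mu$. The transmitter sees each state before choosing the corresponding input. A \emph{strategy} is a map $b$ from states to inputs, and it produces the output law
\[
W_b(y)=\sum_{s}\mu(s)W(y|b(s),s).
\]
Shannon~\cite{Sha} proved that the capacity $C$ equals that of the ordinary channel $b\mapsto W_b$. This channel has $k^{|\cS|}$ inputs, so algorithms of Blahut--Arimoto type~\cite{DYW} do not evaluate the formula in polynomial time.

When the input is a sign and $W(-y|-a,s)=W(y|a,s)$, computing $C$ is exactly the problem of Theorem~\ref{thm:odd} with $\alpha=0$ (Section~\ref{sec:capacity}). The next two theorems assume no symmetry and place no restriction on the strategies.

\begin{theorem}[Binary Inputs]\label{thm:binary}
Computing the capacity of a binary-input channel with causal state information has threshold $\pi$.
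\end{theorem}

For a standard Gaussian $G$, define $\theta_k$ and $\Gamma_k$ by
\[
\prob(G>\theta_k)=\frac1k,\qquad \Gamma_k=\frac{\E[G\mid G>\theta_k]^2}{k-1}.
\]
Then $\Gamma_2=2/\pi$, and $\Gamma_k\le 2\ln k/(k-1)$ by~\eqref{eq:DV} below.

\begin{theorem}[Larger Input Alphabets]\label{thm:kary}
For every fixed $k\ge2$, it is NP-hard to approximate the capacity of a $k$-input channel with causal state information within any factor below $2/\Gamma_k$, and hence within any factor below $(k-1)/\ln k$. A polynomial-time algorithm approximates it within $(1+o(1))\,k/\ln k$, where the $o(1)$ term depends only on $k$ and vanishes as $k\to\infty$.
\end{theorem}

\subsubsection{A Saturated Dictatorship Test}

All four lower bounds follow from one statement. A \emph{guessing instance} is a joint law of $(S,T,J)$, where the target $T$ lies in $\Z_k$ and $J$ is uniform on a finite set $\cJ$. The advantage of a strategy $b:\cS\to\Z_k$ at $j\in\cJ$ is
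\[
t_b(j)=\frac{k\,\prob(b(S)=T\mid J=j)-1}{k-1}\in[-1,1].
\]

\begin{theorem}[Saturated Gap]\label{thm:gap}
For all integers $k\ge2$, $M\ge1$ and all $\eps\in(0,1)$, there is $\delta>0$ such that it is NP-hard to distinguish the following two kinds of guessing instances.
\begin{itemize}
\item \textsc{Yes}: there are strategies $b_1,\dots,b_M$ and sets $\cJ_1,\dots,\cJ_M\subseteq\cJ$, each of probability at least $(1-\eps)\delta$, such that on $\cJ_l$ we have $t_{b_l}=1$ and $t_{b_{l'}}=0$ for all $l'\ne l$.
\item \textsc{No}: every strategy $b$ satisfies $\E\, t_b(J)^2\le(\Gamma_k+\eps)\delta$ and $\E|t_b(J)|^3\le\eps\delta$.
\end{itemize}
\end{theorem}

For $k=2$, the second moment alone recovers the $\pi/2$ hardness of~\cite{BRS}. Mutual information also responds to the difference between a few advantages equal to $1$ and many small ones. This produces the further factors $2\ln2$ and $2$ in Theorems~\ref{thm:odd} and~\ref{thm:binary}.

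Comparing dictatorships with majority through level-1 Fourier weight is a familiar idea from reductions based on unique games~\cite{KN}. The NP-hardness proofs of~\cite{GRSW,BRS} replace unique games by an orthogonal projection onto a subspace of consistent vectors. To turn such a projection into a conditional expectation one scales it down, and then all advantages become small. We instead construct an averaging operator that is itself a Euclidean contraction. It uses parallel repetition in which only a few equations are replaced by variables, as in~\cite{KS,KMS}. The new ingredient is a third kind of question that cancels the resulting collisions exactly.

\subsection{Organization}

Section~\ref{sec:gap} proves Theorem~\ref{thm:gap}. Section~\ref{sec:bit} proves Theorems~\ref{thm:odd} and~\ref{thm:coord}, and Section~\ref{sec:capacity} proves Theorems~\ref{thm:binary} and~\ref{thm:kary}. Section~\ref{sec:applications} records some consequences. The lemmas are proved in the appendix.

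From now on information is measured in nats, and $|\cdot|$ is the Euclidean norm. Each optimum we consider is either zero, which is easily detected, or at least $2^{-\mathrm{poly}}$ in the input length, by Pinsker's inequality. Our semidefinite programs can be solved to additive error $2^{-\mathrm{poly}}$ in polynomial time, so we treat their solutions as exact.

\section{A Saturated Dictatorship Test}\label{sec:gap}

We use two standard results. H\aa stad~\cite{Has} proved that for every $\zeta>0$ the following is NP-hard: given a list of linear equations over $\mathbb{F}_2$, each in three distinct variables, distinguish lists in which a $1-\zeta$ fraction can be satisfied from lists in which at most a $2/3$ fraction can be satisfied. We call these \textsc{Yes} and \textsc{No} systems.

In the \emph{equation--variable game}, one player receives a random equation and returns one of its four solutions. The other receives a random variable of that equation and returns a value. They win if the answers agree. For a \textsc{No} system they win with probability at most $8/9$. By Raz's theorem~\cite{Raz}, there is an absolute constant $\omega<1$ such that they win $n$ independent rounds played in parallel with probability at most $\omega^n$.

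\subsection{Proof of Theorem~\ref{thm:gap}}

We choose constants $\tau$, $m$ and $\zeta$ in this order, depending only on $k$ and $\eps$. Put $r=m^3$ and $\beta=m^{-2}$. Let $\psi(a)\in\R^{k-1}$, $a\in\Z_k$, be the unit vectors of a regular simplex. For uniform $a$ we have $\E\psi(a)=0$ and $\E\psi(a)\psi(a)^{\top}=I/(k-1)$. Moreover,
\begin{equation}\label{eq:simplex}
\langle\psi(a),\psi(a')\rangle=\frac{k\ind[a=a']-1}{k-1}=\frac1{k-1}\sum_{\chi\ne1}\chi(a-a'),
\end{equation}
where $\chi$ runs over the nontrivial characters of $\Z_k$.

\bigskip
\noindent\textbf{Step 1: Construction of the Instance.}
Draw $e=(e_1,\dots,e_r)$ by sampling equations independently and uniformly. Let $\Sigma_{e_i}$ be the set of four solutions of $e_i$, and let
\[
\Sigma_e=[M]\times\Sigma_{e_1}\times\dots\times\Sigma_{e_r},\qquad \delta=\frac1{|\Sigma_e|}=\frac1{M4^r}.
\]
Independently for each $i$, draw a \emph{view} $u_i$ of $e_i$. A view assigns a label to each $\sigma_i\in\Sigma_{e_i}$, and has one of three types.
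\begin{enumerate}
\item \emph{Full}, with probability $1-\beta$. Here $u_i=e_i$, and the label is $\sigma_i$.
\item \emph{Variable}, with probability $\beta_1=3\beta/(k^3+2)$. Here $u_i$ is a uniform variable of $e_i$, and the label is its value under $\sigma_i$.
\item \emph{Masked}, with probability $\beta_2=(k^3-1)\beta/(k^3+2)$. Here $u_i=(e_i,c_i)$, where $c_i:\Sigma_{e_i}\to\Z_k$ is a uniform \emph{nonconstant} map. All solutions get the same label $*$.
\end{enumerate}
Write $u=(u_1,\dots,u_r)$. For $\sigma=(l,\sigma_1,\dots,\sigma_r)\in\Sigma_e$, let $\pi_{eu}(\sigma)$ consist of $l$ and the $r$ labels. The set $\Lambda_u$ of possible values depends only on $u$. Define the shift $c_u(\sigma)=\sum_{i\text{ masked}}c_i(\sigma_i)$.

Finally, draw $\sigma\in\Sigma_e$ and $x\in\Z_k^{\Lambda_u}$ uniformly and independently, and set
\[
J=(e,\sigma),\qquad S=(u,x),\qquad T=x_{\pi_{eu}(\sigma)}+c_u(\sigma).
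\]
The joint law can be written down in polynomial time.

\bigskip
\noindent\textbf{Step 2: Completeness.}
Take $\zeta=\eps/(6r)$, and let $\xi$ satisfy a $1-\zeta$ fraction of the equations. Assign to each equation the restriction of $\xi$ if this is a solution, and a fixed solution otherwise. Assign to each variable its value under $\xi$. For $l\in[M]$, these choices determine from $u$ alone an element $\ell\in\Lambda_u$ with first entry $l$, and a shift $c$. Define $b_l(u,x)=x_\ell+c$.

Let $\cJ_l$ be the set of $(e,\sigma)$ such that $\xi$ satisfies every $e_i$ and $\sigma=(l,\xi|_{e_1},\dots,\xi|_{e_r})$. Its probability is at least $(1-\eps)\delta$. When $J\in\cJ_l$, we always have $b_l(S)=T$. For $l'\neq l$, the strategy $b_{l'}$ reads a different coordinate of $x$, so its advantage on $\cJ_l$ is zero.

\bigskip
\noindent\textbf{Step 3: Cancelling the Collisions.}
Consider families $z=(z_{u,\ell})$ of vectors in $\R^{k-1}$, indexed by $u$ and $\ell\in\Lambda_u$. Write $|z_u|^2=\sum_\ell|z_{u,\ell}|^2$, and define $(\cA z)_e\in\R^{\Sigma_e}$ by
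\[
(\cA z)_e(\sigma)=\E_{u|e}\big\langle z_{u,\pi_{eu}(\sigma)},\psi(c_u(\sigma))\big\rangle,\qquad \|\cA z\|^2=\E_e|(\cA z)_e|^2.
\]
We claim that for every $e$,
\begin{equation}\label{eq:bessel}
|(\cA z)_e|^2\le\E_{u|e}|z_u|^2.
\end{equation}
Let $\varphi^\sigma_u$ have block $\psi(c_u(\sigma))$ at position $\pi_{eu}(\sigma)$ and zeros elsewhere. Then $|\varphi_u^\sigma|=1$ and $(\cA z)_e(\sigma)=\E_{u|e}\langle z_u,\varphi_u^\sigma\rangle$. By~\eqref{eq:simplex},
\[
\E_{u|e}\langle\varphi_u^\sigma,\varphi_u^{\sigma'}\rangle=\frac1{k-1}\sum_{\chi\ne1}\E_{u|e}\Big[\ind[\pi_{eu}(\sigma)=\pi_{eu}(\sigma')]\,\chi\big(c_u(\sigma)-c_u(\sigma')\big)\Big].
\]
This vanishes if the first entries of $\sigma$ and $\sigma'$ differ. Otherwise each expectation factors over $i\in[r]$. Suppose $\sigma_i\ne\sigma_i'$. A full view separates the two solutions. They agree in exactly one of the three variables. A uniform map $c_i$ gives $\E\chi(c_i(\sigma_i)-c_i(\sigma_i'))=0$ and is constant with probability $k^{-3}$, so a uniform nonconstant map gives $-1/(k^3-1)$. The $i$-th factor is therefore
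\[
\frac{\beta_1}{3}-\frac{\beta_2}{k^3-1}=0.
\]
Thus the families $\varphi^\sigma$ are orthonormal for the inner product $\E_{u|e}\langle\cdot,\cdot\rangle$, and~\eqref{eq:bessel} is Bessel's inequality.

\bigskip
\noindent\textbf{Step 4: Soundness.}
Suppose that the system is a \textsc{No} system. Given a strategy $b$, put $z_{u,\ell}=\E_x\,\psi(b(u,x)-x_\ell)$. For $k=2$ these are the level-1 Fourier coefficients of $b(u,\cdot)$. By~\eqref{eq:simplex},
\[
t_b(e,\sigma)=(\cA z)_e(\sigma).
\]
The next lemma controls the small blocks of $z$, and the one after it controls the large blocks.

\begin{lemma}\label{lem:level1}
For every $u$, we have $|z_u|^2\le2$ and $\sum_{\ell:\,|z_{u,\ell}|\le\tau}|z_{u,\ell}|^2\le\Gamma_k+2k\tau$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
For each $k$ there are numbers $\gamma_m\to0$ with the following property. For every \textsc{No} system, and every family $w$ in which each $w_u$ has at most one nonzero block and $|w_u|\le1$, we have $\|\cA w\|\le\gamma_m$.
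\end{lemma}

Choose $m$ so that $\gamma_m\le\tau^3/2$. Write $z=z'+z''$, where $z'$ keeps the blocks of norm greater than $\tau$. Every block has norm at most $1$, and each $z'_u$ has at most $2/\tau^2$ nonzero blocks. Lemma~\ref{lem:sparse} and the triangle inequality give $\|\cA z'\|\le\tau$. Applying~\eqref{eq:bessel} and Lemma~\ref{lem:level1} to $z''$, we obtain
\[
\E\,t_b(J)^2=\delta\|\cA z\|^2\le\delta\big(\sqrt{\Gamma_k+2k\tau}+\tau\big)^2.
\]
Every entry of $(\cA z'')_e$ is at most $\tau$ in absolute value, and $|(\cA z)_e|^2\le2$ by~\eqref{eq:bessel}. Hence
\[
\E|t_b(J)|^3\le2\delta\,\E_e\max_\sigma|(\cA z)_e(\sigma)|\le2\delta\big(\tau+\E_e|(\cA z')_e|\big)\le4\tau\delta.
\]
Taking $\tau$ small enough in terms of $k$ and $\eps$ completes the proof. \qed

\section{The Most Informative Bit of a Symmetric Source}\label{sec:bit}

Identify the alphabet of $X$ with $\cS\times\{-1,1\}$, so that negation flips the second entry. Odd bits are then the functions $(s,a)\mapsto a\,b(s)$ with $b:\cS\to\{-1,1\}$, and we use the letter $b$ for both maps. The relative entropy of a bit of mean $t$ from a uniform bit is
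\[
\phi(t)=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)},\qquad\text{and}\qquad \phi(\rho)=\ln2\,(1-H(\alpha)).
\]
For $|t|\le1$ and $0\le\rho\le1$, the series gives
\begin{equation}\label{eq:phi}
\frac{\rho^2t^2}{2}\le\phi(\rho t)\le\min\Big\{\phi(\rho)\,t^2,\ \rho^2\Big(\frac{t^2}2+|t|^3\Big)\Big\}.
\end{equation}
We use hyperplane rounding in the following form. The case $p=2$ is Nesterov's bound~\cite{Nes}.

\begin{lemma}\label{lem:hyperplane}
Let $v_s$ be unit vectors, let $g$ be a standard Gaussian vector, and let $b(s)=\operatorname{sign}\langle g,v_s\rangle$. For all real numbers $c_s$ and all $p\ge2$,
\[
\E\Big|\sum_sc_sb(s)\Big|^p\ge\frac2\pi\Big|\sum_sc_sv_s\Big|^p.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:odd}}

\noindent\textbf{Step 1: The Algorithm.}
For an odd bit, $t_b(y)=\E[b(X)|Y=y]$ is odd in $y$ and has the form $\sum_sc_s(y)b(s)$. The bit is balanced, $Y^\alpha$ has the law of $Y$, and $\E[b(X)|Y^\alpha=y]=\rho\,t_b(y)$. Therefore
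\begin{equation}\label{eq:info}
I(b(X);Y^\alpha)=\E\,\phi(\rho\,t_b(Y)).
\end{equation}
Solve the semidefinite program
\begin{equation}\label{eq:sdp}
V=\max_{|v_s|=1}\ \E\Big|\sum_sc_s(Y)v_s\Big|^2.
\end{equation}
Every odd bit has $\E\,t_b^2\le V$, and by Lemma~\ref{lem:hyperplane} the rounded bit has $\E\,t_b^2\ge2V/\pi$ on average. By~\eqref{eq:phi},
\[
\frac{\lambda}{\pi}V\le\OPT\le\phi(\rho)V.
\]
The ratio of the two bounds is $R(\alpha)$. Since $\E\,t_b^2\le V$ always holds, repeating the rounding finds a bit with $\E\,t_b^2\ge(2/\pi-\eps)V$ with high probability.

\bigskip
\noindent\textbf{Step 2: Hardness.}
Apply Theorem~\ref{thm:gap} with $k=2$ and $M=1$. Write $\Z_2$ as $\{-1,1\}$, so that $t_b(j)=\E[T\,b(S)|J=j]$. For an independent uniform sign $B$, put
\[
X=(S,BT),\qquad Y=(J,B).
\]
Negating the second entries makes this a symmetric source, and $\E[b(X)|Y]=B\,t_b(J)$. By~\eqref{eq:phi} and~\eqref{eq:info}, the optimum is at least $(1-\eps)\delta\phi(\rho)$ in the \textsc{Yes} case and at most $\lambda\delta(1/\pi+2\eps)$ in the \textsc{No} case. The ratio tends to $R(\alpha)$ as $\eps\to0$. \qed

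\subsection{Proof of Theorem~\ref{thm:coord}}

Put $a_i(x)=\E[Y_i|X=x]$ and $z_i(b)=\E[a_i(X)b(X)]$. For balanced $b$, the objective is $\sum_i\phi(z_i(b))$. Each $a_i$ is odd, so $z_i(b)$ depends only on the odd part of $b$, which is a convex combination of odd bits. Since $\phi$ is convex, some odd bit $b^*$ is optimal.

\bigskip
\noindent\textbf{Step 1: Guessing the Correlations.}
We use the weak regularity argument of Frieze and Kannan~\cite{FK}. Start with $f=0$. While some $i$ has $|z_i(b^*)-z_i(f)|>\eps$, add $\pm\eps a_i$ to $f$, with the sign of that difference. Since $|a_i|\le1$, each step lowers $\E(b^*-f)^2$ by at least $\eps^2$. There are at most $\eps^{-2}$ steps, so the final $f$ belongs to an explicit list of at most $(2n+1)^{1/\eps^2}$ functions.

For each $f$ in the list, let $r_i$ be the point of $[0,1-\eps]$ nearest to $|z_i(f)|-2\eps$. For the correct $f$,
\begin{equation}\label{eq:guess}
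r_i\le|z_i(b^*)|\le r_i+3\eps\qquad\text{for all }i.
\end{equation}

\bigskip
\noindent\textbf{Step 2: Linearizing the Objective.}
As in~\cite{JW}, we use the convexity of $\Psi(w)=\phi(\sqrt w)$ on $[0,1]$. Let $L_i\le\Psi$ be its tangent at $r_i^2$. Assume~\eqref{eq:guess}, and put $w=z_i(b^*)^2$ and $w_0=r_i^2$, so that $0\le w-w_0\le6\eps$. The linear term of $\Psi$ equals its own tangent. For $p\ge2$, the monomial $w^p$ exceeds its tangent at $w_0$ by at most $w^p-w_0^p\le w\min\{1,6p\eps\}$. Since $w\le2\Psi(w)$,
\[
L_i(w)\ge(1-\eta)\Psi(w),\qquad\text{where }\eta=\sum_{p\ge2}\frac{\min\{1,6p\eps\}}{p(2p-1)}\to0\text{ as }\eps\to0.
\]

\bigskip
\noindent\textbf{Step 3: Rounding.}
For odd bits write $z_i(b)=\sum_sc_{is}b(s)$, where $\sum_s|c_{is}|\le1$. For each $f$, maximize $\sum_iL_i(|\sum_sc_{is}v_s|^2)$ over unit vectors $v_s$. This is a semidefinite program. By Step 2, the largest value $U$ obtained is at least $(1-\eta)\OPT$. Round the vectors attaining $U$, and apply Lemma~\ref{lem:hyperplane} to each term of the series for $\phi$:
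\[
\OPT\ge\E\sum_i\phi(z_i(b))\ge\frac2\pi\sum_i\Psi\Big(\Big|\sum_sc_{is}v_s\Big|^2\Big)\ge\frac2\pi U.
\]
Thus $U/(1-\eta)$ is an approximation within $\pi/(2(1-\eta))$. As before, repeated rounding finds a bit of nearly this quality.

\bigskip
\noindent\textbf{Step 4: Hardness.}
Take the instance of Theorem~\ref{thm:gap} with $k=2$ and $M=1$. Let $X$ be uniform on $\cS\times\{-1,1\}$. For each $j\in\cJ$, define a bit $Y_j$ by
\[
\E[Y_j|X=(s,a)]=a\,\E\big[T\,\ind[S=s]\,\big|\,J=j\big].
\]
An odd bit then has objective $|\cJ|\,\E\,\phi(t_b(J)/|\cS|)$. By~\eqref{eq:phi} with $\rho=1/|\cS|$, the two cases are separated by the factor $(1-\eps)/(2/\pi+3\eps)$, which tends to $\pi/2$. \qed

\section{Capacity with Causal State Information}\label{sec:capacity}

Let $q$ be the output law when the input is uniform and independent of the state, and discard outputs with $q(y)=0$. Then $W_b=q\,(1+t_b)$, where
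\[
t_b(y)=\sum_sc_{s,b(s)}(y),\qquad c_{s,a}(y)=\frac{\mu(s)}{q(y)}\Big(W(y|a,s)-\frac1k\sum_{a'}W(y|a',s)\Big).
\]
We have $-1\le t_b\le k-1$ and $\E_q t_b=0$. With $h(t)=(1+t)\ln(1+t)-t$, the standard upper bound on capacity reads
\begin{equation}\label{eq:upper}
C\le\max_bD(W_b\|q)=\max_b\E_q\,h(t_b).
\end{equation}
For $t\ge0$ we have $h(t)\le\min\{t^2/2,\,t\ln(1+t)\}$, and for $0\le t\le1$ we have $h(-t)=\sum_{n\ge2}t^n/(n(n-1))$. In particular,
\begin{equation}\label{eq:h}
h(t)\le\min\Big\{t^2,\ \frac{t^2+|t|^3}2\Big\}\qquad\text{for }t\ge-1.
\end{equation}

For inputs in $\{-1,1\}$, the function $t_b(y)=\sum_sc_{s,1}(y)b(s)$ is linear in $b$. Using $b$ and $-b$ with equal probability achieves the rate $\E_q\phi(t_b)$. If the channel is symmetric, then $q$ is even and $t_b$ is odd, so this rate equals $\E_qh(t_b)$. By~\eqref{eq:upper},
\[
C=\max_b\E_q\phi(t_b)=\max_bI(A\,b(S);Y),
\]
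where $Y$ is the output for a uniform input $A$ independent of $S$. This is the problem of Theorem~\ref{thm:odd} for $X=(S,A)$ and $\alpha=0$, and every symmetric source arises in this way. A similar reduction to one strategy and its shifts was given by Erez and Zamir for additive noise~\cite{EZ}.

\subsection{Proof of Theorem~\ref{thm:binary}}

\noindent\textbf{Step 1: The Algorithm.}
Let $V$ be the value of~\eqref{eq:sdp} with $c_s=c_{s,1}$ and $Y\sim q$. By~\eqref{eq:upper} and~\eqref{eq:h}, $C\le V$. By~\eqref{eq:phi} and Lemma~\ref{lem:hyperplane},
\[
C\ge\max_b\E_q\phi(t_b)\ge\frac12\max_b\E_qt_b^2\ge\frac V\pi.
\]

\bigskip
\noindent\textbf{Step 2: Hardness for Every $k$.}
We prove hardness below $2/\Gamma_k$ for all $k\ge2$, and note that $2/\Gamma_2=\pi$. Take the instance of Theorem~\ref{thm:gap} with rational $\eps\le1/2$ and $M=\lceil1/\eps\rceil$. In this step $t_b$ denotes the advantage in that instance.

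The state of the channel is $S$, and its input is $a\in\Z_k$. The channel samples $(T,J)$ given $S$. If $a\ne T$, it outputs $J$ with probability $\eps k/(k-1)$. In all other cases it outputs $\bot$. Since $\prob(b(S)\ne T|J=j)=\frac{k-1}k(1-t_b(j))$,
\[
W_b(j)=\frac{\eps}{|\cJ|}(1-t_b(j)),\qquad W_b(\bot)=1-\eps+\eps\,\E\,t_b(J).
\]
Here $q(j)=\eps/|\cJ|$ and $q(\bot)=1-\eps$.

In the \textsc{Yes} case, use $b_1,\dots,b_M$ with equal probability, and let $\overline W$ be the resulting output law. We have $W_{b_l}(\cJ_l)=0$ and $\overline W(\cJ_l)\ge\eps(1-1/M)(1-\eps)\delta$. By data processing, $D(W_{b_l}\|\overline W)\ge-\ln(1-\overline W(\cJ_l))\ge\overline W(\cJ_l)$. Averaging over $l$ gives
\[
C\ge(1-\eps)^2\eps\delta.
\]
In the \textsc{No} case, \eqref{eq:upper} and~\eqref{eq:h} give
\[
C\le\max_b\Big\{\frac\eps2\big(\E\,t_b^2+\E|t_b|^3\big)+\frac{\eps^2}{1-\eps}\E\,t_b^2\Big\}\le\Big(\frac{\Gamma_k}2+O(\eps)\Big)\eps\delta.
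\]
The ratio tends to $2/\Gamma_k$ as $\eps\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:kary}}

The lower bound has just been proved, so it remains to give the algorithm for $k\ge3$. We use the fact that any law $P$ on $\R^d$ with a finite mean satisfies
\begin{equation}\label{eq:DV}
D\big(P\,\|\,N(0,I)\big)\ge\tfrac12|\E_P\,g|^2.
\end{equation}
This is the Donsker--Varadhan bound for a linear test function.

\bigskip
\noindent\textbf{Step 1: The Relaxation.}
Consider vectors $v_{s,a}$ such that, for each $s$, the $k$ vectors $v_{s,a}$ are orthogonal and $\sum_a|v_{s,a}|^2=1$. Put $\mathbf t(y)=\sum_{s,a}c_{s,a}(y)v_{s,a}$, and let
\[
U=\max\ \E_q\min\big\{|\mathbf t|^2,\ |\mathbf t|\ln k\big\}.
\]
The objective is a concave, semidefinite representable function of the Gram matrix, so $U$ is computable in polynomial time. For $-1\le t\le k-1$ we have $h(t)\le\min\{t^2,|t|\ln k\}$. Taking $v_{s,a}=\ind[b(s)=a]$ and using~\eqref{eq:upper} shows that $C\le U$.

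\bigskip
\noindent\textbf{Step 2: A Gaussian Signalling Scheme.}
The next lemma builds on the rule of Frieze and Jerrum~\cite{FJ}, which selects the largest of several Gaussians. A loss of order $k/\ln k$ is familiar from constraint satisfaction~\cite{KKT}. We need its leading constant, and we need the first moments exactly.

\begin{lemma}\label{lem:kround}
There are numbers $\kappa=\kappa_k>0$ with $\kappa^2=(2+o(1))\ln k/k$ such that the following holds. For all orthogonal $v_1,\dots,v_k\in\R^d$ with $\sum_a|v_a|^2=1$, there are functions $f_a:\R^d\to[0,1]$ with $\sum_af_a\le1$ and $\E[f_a(g)\,g]=\kappa v_a$, where $g$ is a standard Gaussian vector.
\end{lemma}

Apply the lemma to the optimal vectors of each state, obtaining functions $f_{s,a}$. Draw $g$ independently of the state. In state $s$, send $a$ with probability $f_{s,a}(g)$, and send a uniform input with the remaining probability. This is a random choice of strategy, so $C\ge I(g;Y)$.

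Given $g$, the output law is $q(y)w_y(g)$, where
\[
w_y(g)=1+\sum_{s,a}c_{s,a}(y)f_{s,a}(g)\in[0,k],\qquad\E[w_y(g)\,g]=\kappa\,\mathbf t(y).
\]
Let $\bar w_y=\E\,w_y(g)$. If $\bar w_y=0$ then $\mathbf t(y)=0$, and we may ignore $y$. Otherwise, given $Y=y$, the vector $g$ has density $w_y/\bar w_y$ with respect to the Gaussian law, and mean $\kappa\,\mathbf t(y)/\bar w_y$. By~\eqref{eq:DV},
\begin{equation}\label{eq:main}
C\ge\E_q\frac{\kappa^2|\mathbf t(y)|^2}{2\bar w_y}.
\end{equation}
If $\bar w_y\ge1$, this density is at most $k$, so its relative entropy is at most $\ln k$. In that case~\eqref{eq:DV} also gives
\begin{equation}\label{eq:cap}
\kappa|\mathbf t(y)|\le\bar w_y\sqrt{2\ln k}.
\end{equation}

\bigskip
\noindent\textbf{Step 3: Outputs Whose Probability Has Increased.}
Let $\eps=k^{-1/6}$ and $B=\{y:\bar w_y>1+\eps\}$. We can send a uniform bit by choosing between the scheme of Step 2 and a uniform input. Hence
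\[
C\ge\E_q\Big[\frac{\bar w_y+1}2\,\phi\Big(\frac{\bar w_y-1}{\bar w_y+1}\Big)\Big]\ge\frac{\eps^2}{36}\,\E_q[\bar w_y\ind_B],
\]
since the argument of $\phi$ is at least $\eps/3$ on $B$. Now use~\eqref{eq:main} outside $B$ and~\eqref{eq:cap} on $B$:
\begin{align*}
\kappa^2U&\le\E_q\big[\kappa^2|\mathbf t|^2\ind_{B^c}\big]+\kappa\ln k\ \E_q\big[\kappa|\mathbf t|\ind_B\big]\\
&\le2(1+\eps)C+\frac{36\,\kappa\ln k\sqrt{2\ln k}}{\eps^2}\,C=(2+o(1))\,C.
\end{align*}
Therefore $C\le U\le(1+o(1))\frac{k}{\ln k}\,C$. \qed

\section{Applications}\label{sec:applications}

\subsection{Additive Approximation of Capacity}

The number $\delta$ in Theorem~\ref{thm:gap} does not depend on the size of the instance. So there is an absolute constant $c>0$ such that computing the capacity with causal state information to additive error $c$ is NP-hard, even for symmetric binary-input channels. In contrast, the capacity of a channel without state is the value of a concave maximization problem of polynomial size.

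\subsection{Code Design with Two Strategies}

For binary inputs, our algorithm returns a single map $b$. The transmitter multiplies each code symbol by $b(s)$ and uses an ordinary code for the resulting binary-input channel. By Theorem~\ref{thm:binary}, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that outputs an explicit distribution over strategies guarantees a fixed fraction of capacity larger than $1/\pi$, however many strategies it uses.

\subsection{Other Measures of Information}

Let $\Phi(t)=\sum_{n\ge1}c_nt^{2n}$ with $c_n\ge0$, $c_1>0$ and $\Phi(1)<\infty$. On $[-1,1]$,
\[
c_1t^2\le\Phi(t)\le\min\{\Phi(1)t^2,\ c_1t^2+\Phi(1)|t|^3\}.
\]
With these bounds in place of~\eqref{eq:phi}, the proof of Theorem~\ref{thm:odd} shows that maximizing $\E\,\Phi(\E[b(X)|Y])$ over odd bits of a symmetric source has threshold $\pi\Phi(1)/(2c_1)$. For the Hellinger objective $\Phi(t)=1-\sqrt{1-t^2}$, studied on the cube in~\cite{OpenAI}, the threshold is $\pi$.

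\section{Conclusion}

The gap in coordinate-wise information between dictatorships and majority is exactly the factor that an efficient algorithm must lose when it looks for the most informative odd bit of a symmetric source, unless $\mathrm P=\mathrm{NP}$. The same reduction gives the threshold $\pi$ for Shannon's causal-state capacity with binary inputs, and $(1+o(1))k/\ln k$ with $k$ inputs. We have not determined the exact threshold for any fixed $k\ge3$. Theorem~\ref{thm:odd} also relies on oddness, and we do not know whether $\pi\ln2$ remains the threshold when all balanced bits are allowed.

\appendix
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:level1}}

Fix $u$ and drop it from the notation. For a set $F\subseteq\Lambda$, put $w=\sum_{\ell\in F}|z_\ell|^2$ and
\[
Z_a=\sum_{\ell\in F}\langle z_\ell,\psi(a-x_\ell)\rangle,\qquad a\in\Z_k.
\]
Each $Z_a$ is a sum of independent centered variables and has variance $v^2=w/(k-1)$. By the definition of $z_\ell$,
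\[
w=\E\,Z_{b(x)}\le\E\max_aZ_a.
\]
The right side is at most $(\sum_a\E Z_a^2)^{1/2}\le\sqrt{2w}$. Taking $F=\Lambda$ proves the first claim.

Now let $F=\{\ell:|z_\ell|\le\tau\}$, and assume $w>0$. The mean central limit theorem~\cite{Gol} states that for independent centered $\xi_\ell$ of total variance $v^2$ and every $1$-Lipschitz function $f$,
\[
\Big|\E f\Big(\sum_\ell\xi_\ell\Big)-\E f(vG)\Big|\le v^{-2}\sum_\ell\E|\xi_\ell|^3.
\]
Our summands are bounded by $\tau$, so this error is at most $\tau$. Therefore
\[
w\le v\theta_k+\sum_a\E(Z_a-v\theta_k)_+\le v\big(\theta_k+k\,\E(G-\theta_k)_+\big)+k\tau=\sqrt{\Gamma_kw}+k\tau.
\]
Since $\sqrt{\Gamma_kw}\le(\Gamma_k+w)/2$, we get $w\le\Gamma_k+2k\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $\ell(u)$ be the position of the nonzero block of $w_u$, chosen arbitrarily if $w_u=0$. Then $|(\cA w)_e(\sigma)|\le\prob_{u|e}(\pi_{eu}(\sigma)=\ell(u))$. Draw $u$ and $u'$ independently given $e$. Squaring and summing over $\sigma$ gives $\|\cA w\|^2\le\E N$, where
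\[
N=\#\{\sigma\in\Sigma_e:\ \pi_{eu}(\sigma)=\ell(u),\ \pi_{eu'}(\sigma)=\ell(u')\}.
\]
Let $D$ be the number of positions at which neither $u_i$ nor $u_i'$ is full. The two conditions determine the first entry of $\sigma$, and they determine $\sigma_i$ at all other positions. Hence $N\le4^D$, and so $N\le\ind[N\ge1]+4^D-1$. Also $\E\,4^D=(1+3\beta^2)^r$.

Let $K$ be the set of positions at which $u_i$ is full and $u_i'$ is a variable. Condition on $K$ and on $(e_i,u_i,u_i')$ for all $i\notin K$. The pairs $(u_i,u_i')$ with $i\in K$ are then independent question pairs of the equation--variable game. On these positions, $\ell(u)$ is a list of solutions that depends only on the equations, and $\ell(u')$ is a list of values that depends only on the variables. If $N\ge1$, these answers win all $|K|$ rounds. Thus $\prob(N\ge1)\le\E\,\omega^{|K|}$, and
\[
\|\cA w\|^2\le\big(1-(1-\omega)(1-\beta)\beta_1\big)^r+(1+3\beta^2)^r-1=:\gamma_m^2.
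\]
Since $\beta_1r=3m/(k^3+2)\to\infty$ and $\beta^2r=1/m\to0$, we have $\gamma_m\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:hyperplane}}

Put $Z=\sum_sc_sb(s)$ and $v=\sum_sc_sv_s$, and assume $v\ne0$. Let $G=\langle g,v\rangle/|v|$, so that $\|G\|_1=\sqrt{2/\pi}$ and $\|G\|_2=1$. Since $\E[b(s)g]=\sqrt{2/\pi}\,v_s$, two applications of H\"older's inequality give
\[
\|G\|_1|v|=\E[ZG]\le\|Z\|_p\|G\|_{p/(p-1)}\le\|Z\|_p\|G\|_1^{1-2/p}\|G\|_2^{2/p}.
\]
Hence $\|Z\|_p^p\ge\|G\|_1^2|v|^p$. \qed

\subsection{Proof of Lemma~\ref{lem:kround}}

Order the vectors so that $|v_1|\ge\dots\ge|v_k|$. Put $d_j=|v_j|-|v_{j+1}|$, with $v_{k+1}=0$, and put $\hat v_a=v_a/|v_a|$ for the nonzero vectors. Let $m_j$ be the expected maximum of $j$ independent standard Gaussians. It increases with $j$, and $m_j=(1+o(1))\sqrt{2\ln j}$.

Fix $j$ with $d_j>0$, and let $\bar v_j=\frac1j\sum_{a\le j}\hat v_a$. We define two rules that select at most one $a\le j$. The first, used when $j\ge2$, selects the $a$ maximizing $\langle g,\hat v_a\rangle$. By symmetry, and since $\E g=0$, it satisfies
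\[
\E\big[\ind[a\text{ selected}]\,g\big]=\frac{m_j}{j-1}(\hat v_a-\bar v_j).
\]
The second selects a uniform $a\le j$ if $\langle g,\bar v_j\rangle>0$, and selects nothing otherwise. It satisfies
\[
\E\big[\ind[a\text{ selected}]\,g\big]=\frac{\bar v_j}{\sqrt{2\pi j}}.
\]
Use the first rule with probability $\kappa d_j(j-1)/m_j$ and the second with probability $\kappa d_j\sqrt{2\pi j}$, and let $f_a(g)$ be the overall probability of selecting $a$ given $g$. Then
\[
\E[f_a(g)\,g]=\kappa\sum_{j\ge a}d_j\hat v_a=\kappa v_a.
\]

It remains to choose $\kappa$ so that these probabilities sum to at most $1$. For every $n$, we have $\sum_{j\le n}jd_j\le\sum_{a\le n}|v_a|\le\sqrt n$. Since $\sum_jd_j\le1$, the Cauchy--Schwarz inequality gives $\sum_jd_j\sqrt j\le k^{1/4}$. Splitting the first sum below at $n=\lceil k/\ln^2k\rceil\ge2$, we obtain
\[
\sum_{j\ge2}d_j\frac{j-1}{m_j}+\sum_jd_j\sqrt{2\pi j}\le\frac{\sqrt k}{m_n}+\frac{\sqrt n}{m_2}+\sqrt{2\pi}\,k^{1/4}.
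\]
Define $1/\kappa$ to be the right side. It equals $(1+o(1))\sqrt{k/(2\ln k)}$, as required. \qed

\end{document}
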